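# THE EXACT ASYMPTOTIC VALUE OF POSTPONEMENT IN SEQUENTIAL STOCHASTIC ASSIGNMENT WITH ARRIVING RESOURCES

Claude

*Autonomous unpublished manuscript*

In the sequential stochastic assignment problem (SSAP) with postponement options, a job may be held before it is assigned to a resource. We study the case in which the resources are heterogeneous and themselves arrive over time. Both streams are Poisson, jobs arrive faster than resources, and values and qualities have continuous positive densities on bounded intervals. An assignment earns the product of value and quality, discounted at rate $\gamma$. We prove that, as $\gamma\to0$, the optimal expected profit is
$$R/\gamma-(C+o(1))\,\gamma^{-1/3}\log^{2/3}(1/\gamma),$$
where $R$ is the reward rate of perfectly assortative assignment. We determine $C$ as an explicit one-dimensional integral, both with and without postponement. Postponement always makes $C$ strictly smaller. The theorem also covers equal arrival rates with values and qualities uniform on $[0,1]$, where postponement multiplies $C$ by $(4/(3\pi))^{2/3}\approx0.565$. The constants come from a martingale control problem in which the resolution of the type space plays the role of time. We prove a bound for all nonanticipating policies and construct feedback policies that approach it.

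## 1. INTRODUCTION AND MOTIVATION

In the sequential stochastic assignment problem (SSAP), jobs of random value arrive one at a time. Assigning a job of value $x$ to a resource of quality $p$ earns $xp$, and each resource can be used once. In the classical problem, a job that is not assigned on arrival is lost. Feng and Hartman [8] allowed the decision-maker to keep jobs in a queue, at the price of discounting. They solved the problem for a fixed stock of identical resources and gave heuristics for heterogeneous ones. They named heterogeneous resources, and resources that become available over time, as directions for further work.

This paper treats the two together, as they occur in a continuing labor or service market. The state then consists of two queues of real numbers. Longer queues permit more nearly assortative assignments, but they delay rewards. The decision-maker must choose how long the queues should be, which types they should contain, and which side of the market should wait.

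We answer these questions to leading order when discounting between arrivals is slight. Define the *loss* of a policy as the amount by which its expected profit falls short of immediate, perfectly assortative assignment. Under the assumptions of Section 3 (Poisson arrivals, smoothly distributed types, and a surplus of jobs, which may be worthless), we make three contributions as $\gamma\to0$:

1. We find the exact asymptotic loss of the optimal policy with postponement. The constant is an explicit function of the two type distributions (Theorem 4.1).
2. We find the corresponding constant when jobs must be assigned immediately. This gives the exact fraction of the loss that postponement removes, and the fraction is always positive (Corollary 4.1).
3. We construct policies that come arbitrarily close to these constants (Section 6). They correct imbalances in the queues at all scales of the type space at once, and the strength of each correction depends on the stock observed at the next coarser scale.

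Section 2 reviews related work, and Section 3 defines the model. Section 4 states the results and solves the underlying control problem. Section 5 bounds the loss of every policy, and Section 6 gives the matching policies. Proofs of the technical lemmas are in the appendices.

## 2. LITERATURE REVIEW

Derman, Lieberman, & Ross [7] introduced the SSAP, and Albright [2] added random arrival times and discounting. Righter [12] allowed resources to arrive over time and proved that a threshold policy is optimal. Her model, in which resources wait but jobs do not, is our benchmark without postponement. Feng and Hartman [8] showed that, with postponement and identical resources, only the best waiting job affects the decision. Baccara, Lee, & Yariv [5] solved an assortative matching problem in which both sides wait and each side has two types.

The closest work with a continuum of types concerns spatial matching. Kanoria [9] considered $m$ supply units on an interval, with demand served immediately and each used unit replaced at a random location. He bounded the optimal mean matching distance between the orders $(\log m)/m$ and $(\log m)^2/m$. In [10] he showed that the first order is correct, using multiscale feedback and a potential function. The scale $(\log m)^2/m^2$ for squared distances appears in that analysis. Balancing it against a waiting cost $\gamma m$ suggests the order of our loss. Those results hold up to constant factors and allow only one side to wait. The benefit of postponement turns out to be a constant factor, so it cannot be seen at that precision.

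We take from [9,10] the use of nested partitions and the view of time as a second spatial dimension. The accumulation of cost over logarithmically many scales goes back to Ajtai, Komlós, & Tusnády [1]. Exact constants for static planar matching were obtained by Ambrosio, Stra, & Trevisan [3] for quadratic cost, and recently by Armegioiu, Goldman, Grotto, & Trevisan [4] for other powers. Summing a special function along a martingale is the method of Burkholder [6]. Our special function is built from the classical Barenblatt solution of the fast diffusion equation (see Vázquez [11]). We verify the properties of it that we need.

## 3. ASSUMPTIONS AND MODEL DEFINITIONS

We describe jobs and resources by their ranks, with rank 0 the best, and make the following assumptions:

1. Resources and jobs arrive in independent Poisson processes of rates $1$ and $\lambda>1$. The system starts empty and there is no deadline.
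2. A resource has a rank $v$, uniform on $[0,1]$, and quality $p(v)\ge0$. A job has a rank $u$, uniform on $[0,\lambda]$, and value $x(u)\ge0$. Ranks are independent and are observed on arrival.
3. On $[0,1]$, both $x$ and $p$ are continuously differentiable with strictly negative derivatives. On $[1,\lambda]$, $x$ is nonincreasing and Lipschitz.
4. Assigning job $u$ to resource $v$ at time $t$ removes both and earns $e^{-\gamma t}x(u)p(v)$.
5. Decisions are nonanticipating and instantaneous, and may be randomized. Any item may be discarded at any time.

Assumption 3 holds whenever values and qualities have continuous positive densities on compact intervals. Equal arrival rates are also covered if $x(1)=0$, since adding jobs of value zero changes nothing.

### 3.1. Policies and Expected Profit

Under a policy in $\Pi_{\rm P}$, both jobs and resources may wait. Under a policy in $\Pi_{\rm IM}\subset\Pi_{\rm P}$, each job is assigned or discarded on arrival. Let $V_{\rm P}$ and $V_{\rm IM}$ be the suprema of the expected profit over these classes. Put
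$$R=\int_0^1x(v)p(v)\,dv,\qquad \mathcal L_{\rm P}=R/\gamma-V_{\rm P},\qquad \mathcal L_{\rm IM}=R/\gamma-V_{\rm IM}.$$

### 3.2. Prices and the Loss of a Policy

The usual dual prices of the assortative assignment are
$$a(u)=\int_{\min(u,1)}^1p(s)|x'(s)|\,ds,\qquad b(v)=x(v)p(v)-a(v)$$
for jobs and resources, respectively. Both are positive on $[0,1)$. Define the *mismatch cost* and its curvature by
$$c(u,v)=a(u)+b(v)-x(u)p(v),\qquad \kappa(v)=\tfrac12x'(v)p'(v).$$
Direct calculation gives
$$c(u,v)=\begin{cases}\int_v^u\int_v^s x'(s)p'(t)\,dt\,ds,&u\le1,\\ c(1,v)+(x(1)-x(u))p(v),&u>1.\end{cases}\tag{1}$$
Hence $c(u,v)\ge c_0(\min(u,1)-v)^2$ for some $c_0>0$. Moreover, uniformly as $|u-v|\to0$,
$$c(u,v)\le(\kappa(v)+o(1))(u-v)^2+C(u-1)^+,\tag{2}$$
with asymptotic equality when $u\le1$.

Let $h_t$ be the sum of the prices of all items waiting at time $t$.

**LEMMA 3.1:** *The loss of any policy, that is, $R/\gamma$ minus its expected profit, equals*
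$$E\Big[\int_0^\infty\gamma e^{-\gamma t}h_t\,dt+\sum_{\rm assignments}e^{-\gamma t}c(u,v)+\sum_{\rm discards}e^{-\gamma t}\,({\rm price})\Big].\tag{3}$$

**PROOF:** The prices of all items, discounted to their arrival times, have expected sum $R/\gamma$. For an item that arrives at $s$ and leaves at $t\le\infty$, write $e^{-\gamma s}=\int_s^t\gamma e^{-\gamma r}dr+e^{-\gamma t}$. An assignment earns the two prices less $c(u,v)$. Summing over items gives (3). ■

We call the three nonnegative terms of (3) the holding, mismatch and discard costs.

## 4. THE OPTIMAL EXPECTED PROFIT

For $a,b>0$, let $\varphi=\varphi(a,b)\in(0,\pi)$ be the solution of
$$\varphi-\sin\varphi\cos\varphi=\frac{\pi b}{a+b}.\tag{4}$$
Geometrically, a chord subtending the angle $2\varphi$ divides a disc into areas in the ratio $b:a$. Write $\varphi(v)=\varphi(a(v),b(v))$.

**THEOREM 4.1:** *Under Assumptions 1–5, as $\gamma\to0$,*
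$$\mathcal L_{\rm P}\sim C_{\rm P}\,\gamma^{-1/3}\log^{2/3}(1/\gamma),\qquad \mathcal L_{\rm IM}\sim C_{\rm IM}\,\gamma^{-1/3}\log^{2/3}(1/\gamma),$$
*where*
$$C_{\rm P}=\pi^{-4/3}\int_0^1\kappa(v)^{1/3}\big(x(v)p(v)\big)^{2/3}\sin^2\varphi(v)\,dv,$$
$$C_{\rm IM}=\Big(\frac3{2\pi}\Big)^{2/3}\int_0^1\kappa(v)^{1/3}b(v)^{2/3}\,dv.$$

### 4.1. The Benefits of Postponement

**COROLLARY 4.1:** *Under Assumptions 1–5, $\mathcal L_{\rm P}/\mathcal L_{\rm IM}$ converges to a limit in $(0,1)$. The limit is the average of*
$$\Big(\frac{2\sin^3\varphi(v)}{3(\varphi(v)-\sin\varphi(v)\cos\varphi(v))}\Big)^{2/3}\tag{5}$$
*over $v\in[0,1]$, with weights proportional to $\kappa^{1/3}b^{2/3}$.*

**PROOF:** Divide the two integrands, using $xp=a+b$ and (4). The numerator and denominator in (5) vanish at $\varphi=0$. Their derivatives are $6\sin^2\varphi\cos\varphi$ and $6\sin^2\varphi$, so (5) is less than 1. ■

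The local benefit thus depends only on how the prices divide the reward. Postponement helps most where the resource receives most of it, since jobs are then the cheaper side to keep waiting.

TABLE 1. The loss ratio (5)

| Resource share $b/(a+b)$ | 0.091 | 0.196 | 0.500 | 0.804 | 0.909 |
|---|---|---|---|---|---|
| Loss ratio | 0.88 | 0.79 | 0.56 | 0.31 | 0.19 |

For example, take equal arrival rates, with values and qualities uniform on $[0,1]$. Then $a=b=(1-v)^2/2$, $\kappa=1/2$ and $\varphi=\pi/2$, so
$$C_{\rm P}=\tfrac37(2\pi^4)^{-1/3}\approx0.0739,\qquad C_{\rm P}/C_{\rm IM}=(4/(3\pi))^{2/3}.$$
Asymptotically, postponement removes about 43.5% of the loss.

### 4.2. A Control Problem Across Scales

For small $\gamma$, define the large number $m$, and with it $L$ and $\Lambda$, by
$$L=\log m,\qquad\Lambda=L/\pi,\qquad\gamma m=\Lambda^2/m^2.\tag{6}$$
Then $m\sim\gamma^{-1/3}(\log(1/\gamma)/(3\pi))^{2/3}$. This will be the order of the queue lengths. Put
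$$K(a,b,\kappa)=(9\kappa)^{1/3}\Big(\frac{a+b}\pi\Big)^{2/3}\sin^2\varphi(a,b),\qquad K_\infty(b,\kappa)=\Big(\frac{81\kappa b^2}4\Big)^{1/3}.$$
By (5), $K\to K_\infty$ as $a\to\infty$. Theorem 4.1 is equivalent to
$$\mathcal L_{\rm P}/m\to\int_0^1K(a,b,\kappa)\,dv,\qquad\mathcal L_{\rm IM}/m\to\int_0^1K_\infty(b,\kappa)\,dv.\tag{7}$$
It therefore follows from Theorems 5.1 and 6.1 below.

We first give some motivation, which the proofs do not use. Let $m\rho$ be the local density of waiting resources minus waiting jobs. Arrivals disturb every Fourier mode of this density. Keeping the variance of mode $k$ at $s$ requires a mean square rank displacement of $1/(\pi^2k^2s)$. Spreading a variance $m^2\sigma^2d\tau$ optimally over a fraction $d\tau$ of the logarithmic frequency range $[1,m]$ therefore costs $\kappa\gamma m\,\sigma^{-2}d\tau$.

Viewed at increasing resolution, $\rho$ is a martingale whose volatility $\sigma$ the decision-maker controls. The local problem is to minimize
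$$E\Big[\kappa\int_0^1\sigma^{-2}d\tau+H(\rho_{\rm final})\Big],\qquad H(\rho)=b\rho^++a\rho^-.$$
Its dynamic programming equation is $W_\tau=\sqrt{2\kappa W_{\rho\rho}}$, which can be solved explicitly.

**LEMMA 4.1:** *Given constants $a,b,\kappa>0$, let $w^3=9\pi\kappa/(a+b)$ and*
$$\omega(\tau,\rho)=\frac{6\kappa\tau}{\rho^2+w^2\tau^{4/3}},\qquad W(\tau,\rho)=H(\rho)+\int_0^\tau\omega(s,\rho)\,ds.$$
*For $\tau>0$, the function $W$ is smooth, and:*

1. *$W_\tau=\omega$ and $W_{\rho\rho}=\omega^2/(2\kappa)$.*
2. *$0\le W-H\le9\kappa\tau^{2/3}/w^2$.*
3. *$\min_\rho W(\tau,\rho)=\tau^{2/3}K(a,b,\kappa)$, attained at $\rho=w\tau^{2/3}\cot\varphi$.*

**PROOF:** See Appendix A. ■

For $\tau$ in a compact subset of $(0,\infty)$, the function $\omega$ is bounded, and each of its derivatives is at most a constant times $\omega$ in absolute value.

Both halves of the proof use the following partitions. An interval $B$ of length $\ell$, called a *root*, is divided repeatedly into $M$ equal *children*. The resulting *cells* of level $j$ have length $\ell_j=\ell M^{-j}$. We put
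$$n_j=m\ell_j,\qquad\delta=(\log M)/L.$$
The parameters $\ell$, $M$, $\varepsilon$ and $\eta$ stay fixed as $\gamma\to0$. Unless stated otherwise, constants $C$ and terms $o(1)$ may depend on them, but are uniform over states, cells and policies.

## 5. A BOUND FOR ALL POLICIES

**THEOREM 5.1:** *Under Assumptions 1–5, the lower limits of $\mathcal L_{\rm P}/m$ and $\mathcal L_{\rm IM}/m$ are at least the respective integrals in (7).*

Fix finitely many disjoint half-open roots of length $\ell$ whose closures lie in $[0,1)$. On each root choose positive constants
$$a_B\le\inf_Ba,\qquad b_B\le\inf_Bb,\qquad\kappa_B<\inf_B\kappa.$$
For $\Pi_{\rm IM}$, allow $a_B$ to be any positive number. By Riemann approximation, after letting $a_B\to\infty$ in the case of $\Pi_{\rm IM}$, it suffices to prove the bound
$$\bar K=\sum_B\ell\,K(a_B,b_B,\kappa_B).$$
On each root, $W$ and $\omega$ are formed with that root's constants.

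We construct a potential function of the state. It is built from the following test functions.

**LEMMA 5.1:** *For $M\ge4$ there are functions $f_1,\dots,f_{M-3}$ on $[0,1]$, vanishing at $0$ and $1$ and affine between the points $i/M$, with the following properties:*

1. *For the inner product $M^{-1}\sum_{i=1}^{M-1}f(i/M)g(i/M)$, they are orthonormal and orthogonal to affine functions.*
2. *Their derivatives are orthogonal in $L^2[0,1]$.*
3. *With $\nu_k=\|f_k'\|_2$, we have $\sum_k\|f_k\|_2^2/\nu_k\ge(\log M)/\pi-1$.*

**PROOF:** See Appendix B. ■

Let $f_0$ be the piecewise affine function equal to $M$ at $1/M$ and to zero at the other points $i/M$. Fix small $\eta,\varepsilon>0$, and take $M$ with $\varepsilon\log M\ge\pi$. Put $\tau_j=1-j\delta$, and let $D$ be the last level with $\tau_D\ge\eta$. Then $\ell_D\ge\ell m^{-1+\eta}$.

Let $Z$ be the signed measure with mass $+1$ at the rank of each waiting resource and $-1$ at the rank of each waiting job. For a cell $I$, let $f_k^I$ be $f_k$ transferred affinely to $I$ and extended by zero. Define
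$$\zeta^I_k=\frac1{m|I|}\int f_k^I\,dZ,\qquad0\le k\le M-3.$$
Choose a smooth even function $\psi_0$ that equals $z^2/2$ on $[-1,1]$, is constant for $|z|\ge2$, and satisfies $|\psi_0'(z)|\le|z|$. Put $r=\delta^{1/3}$ and $\psi(z)=r^2\psi_0(z/r)$. For a cell $I$ of level $j<D$, set
$$\Psi_I(\zeta)=(1-\varepsilon)\,\omega(\tau_{j+1},\zeta_0)\sum_{k\ge1}\frac{\psi(\zeta_k)}{\nu_k}.$$
The potential is the sum over all such cells,
$$\Phi(Z)=\Lambda\sum_I|I|^2\,\Psi_I(\zeta^I).$$
It satisfies $|\Phi|\le C\Lambda$. Let $g(v)$ be the first derivative of $\Phi$ at $Z$ in the direction of a unit mass at $v$. Let $\mathcal A$ be the integral over $v$ of the second derivative in that direction. Define
$$\mathcal H(Z)=\mathcal A-\sum_B\frac1{4\kappa_B}\int_Bg'(v)^2\,dv.$$

The next lemma is deterministic. The one after it shows that no policy can make $\Phi$ grow more slowly than $\mathcal H$ without paying the difference.

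**LEMMA 5.2:** *In every state allowed by the class of policies under consideration,*
$$\mathcal H(Z)+\gamma h\ge\gamma m\big(\bar K-C_1\eta^{2/3}-C_2\varepsilon-o(1)\big).$$
*Here $C_1$ is independent of $\eta,\varepsilon,M$, and $C_2$ is independent of $\varepsilon,M$.*

**PROOF:** See Appendix C. ■

**LEMMA 5.3:** *Let $T=m^{1+\eta/2}$, and let $\mathcal C$ be the undiscounted mismatch and discard cost incurred in $(t,t+T]$. Under every policy, given the history $\mathcal F_t$,*
$$E\big[\Phi(Z_{t+T})-\Phi(Z_t)+(1+o(1))\mathcal C\mid\mathcal F_t\big]\ge T\mathcal H(Z_t)-o(T\gamma)(m+h_t).$$

**PROOF:** See Appendix D. ■

**PROOF OF THEOREM 5.1:** Together, the two lemmas give
$$E\big[\Phi(Z_{t+T})-\Phi(Z_t)+(1+o(1))(\mathcal C+T\gamma h_t)\big]\ge T\gamma m\big(\bar K-C_1\eta^{2/3}-C_2\varepsilon-o(1)\big).$$
Multiply by $e^{-\gamma t}$, sum over $t=t_0,t_0+T,\dots$, and average over $t_0\in[0,T]$. Summation by parts bounds the terms in $\Phi$ by $C\Lambda=o(m)$.

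Since $\gamma T\to0$, Lemma 3.1 bounds the other terms on the left by $1+o(1)$ times the loss. The right side sums to $m(\bar K-C_1\eta^{2/3}-C_2\varepsilon-o(1))$. Let $\gamma\to0$, then $\varepsilon\to0$, then $\eta\to0$. ■

## 6. ASYMPTOTICALLY OPTIMAL POLICIES

**THEOREM 6.1:** *Under Assumptions 1–5, the upper limits of $\mathcal L_{\rm P}/m$ and $\mathcal L_{\rm IM}/m$ are at most the respective integrals in (7).*

We treat the two classes together.

### 6.1. Parameters

Fix a small $\varepsilon>0$, and partition $[0,1]$ into roots of length $\ell<\lambda-1$. On each root put
$$a_B=\sup_Ba+\varepsilon,\qquad b_B=\sup_Bb+\varepsilon,\qquad\kappa_B=\sup_B\kappa+\varepsilon.$$
Let $K_B$ denote $K$ or $K_\infty$ at these constants, according to the class.

For $1\le i\le M$ and $1\le k<M$, define
$$e_k(i)=\sqrt2\cos\frac{\pi k(i-1/2)}M,\qquad\mu_k=2M\sin\frac{\pi k}{2M},\qquad\beta_k^2=\frac{1+\varepsilon}{\mu_k^2}+\frac4{\varepsilon M^2}.$$
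The $e_k$ form an orthonormal basis of the vectors of mean zero, for the uniform probability on $\{1,\dots,M\}$. Since $\sum_k1/\mu_k\le(\log M)/\pi+1$, we can fix $M\ge6$ so large that
$$\beta:=\sum_k\beta_k\le(1+\varepsilon)(\log M)/\pi=(1+\varepsilon)\delta\Lambda.\tag{8}$$
Put $s_k^2=\delta\beta_k/\beta$, so that $\sum_ks_k^2=\delta$.

Now let $D$ be the last level with $n_D\ge L^{1.8}$, and call its cells *leaves*. Note that $D\delta\le1$. Put
$$\tau_j=1+\varepsilon-j\delta,\qquad X=L^{0.3},\qquad N_0=\lceil L^{1.7}\rceil,\qquad U(z)=\frac{z^2}2+\frac{\varepsilon z^4}4.$$
On each root we use functions $W_j$ and $\sigma_j$, defined as follows.

*Case 1: with postponement.* Let $W_j=W(\tau_j,\cdot)$ and $\sigma_j^2=2\kappa_B/\omega(\tau_j,\cdot)$.

*Case 2: without postponement.* With $w_j=n_j^{-1/6}$, let
$$g_j(\rho)=w_j+\tfrac12\Big(\rho+\sqrt{\rho^2+w_j^2}\Big),\qquad W_j=b_B\rho+\frac{3\kappa_B\tau_j^2}{g_j^2},\qquad\sigma_j^2=\frac{g_j^2}{3\tau_j}.$$
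Here $\rho^++w_j\le g_j\le\rho^++\frac32w_j$.

In both cases, for large $m$,
$$\sigma_j\ge n_j^{-1/6}/C,\qquad|\sigma_j'|+|\sigma_j\sigma_j''|\le C,\qquad\sigma_{j+1}\le1.6M^{1/6}\sigma_j.\tag{9}$$
Moreover, write $\sigma=\sigma_j(\rho)$ and suppose $|t|\le C\sqrt\delta X\sigma$. Then, for a coefficient $\vartheta_j(\rho)$ that does not depend on $t$,
$$W_{j+1}(\rho+t)\le W_j(\rho)+\vartheta_j(\rho)t+\frac{\kappa_B}{\sigma^2}\Big((1+o(1))\frac{t^2}{\sigma^2}-(2-o(1))\delta\Big).\tag{10}$$
To see this, note that $\sqrt\delta X\to0$, so $\sigma_j(\rho+t)\sim\sigma$. In Case 1, (10) is then Taylor's formula with Lemma 4.1(1). In Case 2, first replace $g_{j+1}$ by the smaller function $g_j$. Then apply Taylor's formula, using $(g_j^{-2})''\le6g_j^{-4}$, which holds because $g_j$ is convex and $0\le g_j'\le1$.

Let $\rho_B^*$ minimize $W(1+\varepsilon,\rho)$ in Case 1, and $b_B\rho+3\kappa_B(1+\varepsilon)^2/\rho^2$ over $\rho>0$ in Case 2. In both cases the minimum is $(1+\varepsilon)^{2/3}K_B$. Round $\rho_B^*$ to a multiple of $1/n_D$. These numbers are bounded by a constant that is independent of $\ell$.

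### 6.2. The Policy

The policy sends each job that it keeps to a leaf. Each leaf has an integer *balance* $Y$, initially $n_D\rho_B^*$. The balance rises by one when a resource arrives in the leaf, and falls by one when a job is sent there.

In Case 1 the leaf holds $N_0+Y^+$ resources and $Y^-$ jobs. In Case 2 it holds $N_0+Y$ resources. We suppose for now that the initial stock is present at time zero; Lemma 6.3 shows how to collect it.

For a cell $I$, let $\rho_I$ be the sum of its balances divided by $m|I|$. If $I$ has level $j<D$ and children $I_1,\dots,I_M$, put $\sigma_I=\sigma_j(\rho_I)$ and
$$z_{I,k}=\frac1{s_k\sigma_I}\cdot\frac1M\sum_ie_k(i)\rho_{I_i},\qquad\alpha_{I,k}=\frac1{n_js_k\sigma_I}.$$
Define a step function $q_I$, supported on $I$ and of integral zero, by
$$q_I=\sum_k\alpha_{I,k}U'(z_{I,k})\,e_k(i)\quad\text{on }I_i.$$
Each root also has one extra coordinate and one extra step size,
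$$z_B^*=(\rho_B-\rho_B^*)/\sqrt\delta,\qquad\alpha^*=1/(n_0\sqrt\delta).$$
Let $q_{-1}=\alpha^*U'(z_B^*)$ on $B$. Let $q_j$ be the sum of the $q_I$ of level $j$, and put
$$q=1+\sum_{j=-1}^{D-1}q_j,\qquad Q(v)=\int_0^vq,\qquad J(v)=Q(v)-v.$$
All $z$-coordinates are initially zero. The policy has three rules:

1. *Routing.* A job of rank $u>Q(1)$ is discarded. Any other job receives the *label* $Q^{-1}(u)$ and is sent to the leaf containing it. Labels thus arrive with intensity $q$.
2. *Assignment.* Whenever an arrival leaves a leaf with more jobs than prescribed, or with a waiting job and more resources than prescribed, its oldest job is assigned. If that job's label has relative position $t\in(0,1)$ in the leaf, and $N$ resources are present, it receives the $\lceil tN\rceil$th resource in order of rank.
3. *Stopping.* Let $T^*$ be the first time that some $z$-coordinate exceeds $X$ in absolute value. From then on, all items are discarded.

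For Rule 2, the initial items are given independent uniform fictitious ranks or labels in their leaves.

### 6.3. Analysis of the Policy

For a process $S_t$, write $\langle S\rangle=E\int_0^{T^*}\gamma e^{-\gamma t}S_t\,dt$. For each root, summing over its cells of level less than $D$, define
$$\mathcal P_B=\sum_I\frac{|I|}{\sigma_I^2}\sum_ks_k^2U'(z_{I,k})^2,\qquad\mathcal Q_B=\sum_I\frac{|I|\,\delta}{\sigma_I^2}.$$

**LEMMA 6.1:** *For large $m$, the following hold:*

1. *Before $T^*$, we have $q=1+o(1)$ uniformly, and in Case 2 every balance is at least $-N_0/2$. In particular, the policy is well defined.*
2. *$Ee^{-\gamma T^*}$ tends to zero faster than any power of $1/m$.*
3. *$\langle U'(z_B^*)^2\rangle\le C$ and $\langle\mathcal Q_B\rangle\ge(1-4\varepsilon)\langle\mathcal P_B\rangle-o(1)$.*

**PROOF:** See Appendix E. ■

**LEMMA 6.2:** *We have $\langle J(1)^2\rangle=o(\gamma m)$ and*
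$$\Big\langle\int_BJ^2\Big\rangle\le\gamma m\big((1+\varepsilon)^2\langle\mathcal P_B\rangle+o(1)\big).$$

**PROOF:** See Appendix F. ■

**LEMMA 6.3:** *Starting from the empty system, the required number of initial items with ranks in each root can be collected at expected cost at most $(C_3\ell+o(1))m$, where $C_3$ is independent of $\ell$. In Case 2 this requires no postponement.*

**PROOF:** See Appendix G. ■

**PROOF OF THEOREM 6.1:** We bound the terms of (3). Starting the policy after the collection phase only reduces its discounted cost.

*Initial items and stopping.* An assignment involving an initial item pairs ranks at distance at most $\ell+o(1)$. By (2), these assignments cost at most $(C_3'\ell+o(1))m$ in total, with $C_3'$ independent of $\ell$. By the Cauchy–Schwarz inequality, the cost incurred from $T^*$ onward is at most $C\gamma^{-1}(Ee^{-\gamma T^*})^{1/2}=o(1)$.

*The marginal rank.* Discarded jobs have price at most $C(1-u)^+$. These discards and the term $C(u-1)^+$ in (2) together cost at most $CJ(1)^2$ per unit time. By Lemma 6.2, their total is $o(m)$.

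*Mismatch.* Suppose a job with rank $u$ and label $v'$ receives resource $v$. Then $u-v=J(v')+(v'-v)$, with $J$ evaluated at the job's arrival. Hence
$$(u-v)^2\le(1+\varepsilon)J(v')^2+(1+1/\varepsilon)(v'-v)^2.$$
Given the whole path of the balances, the relative positions of all labels and resources in their leaves are independent and uniform. Rule 2 removes a uniformly chosen order statistic, so the remaining resources are again independent and uniform.

For $t$ uniform, the $\lceil tN\rceil$th of $N$ uniform order statistics is at mean square distance $O(1/N)$ from $t$. Since $N\ge N_0/2$, the conditional mean of $(v'-v)^2$ is at most
$$C\ell_D^2/N_0=O(L^{1.9}/m^2)=o(\gamma m).$$
Charge the term $J(v')^2$ at the job's arrival, which can only increase it. By (2) and Lemma 6.2, the remaining mismatch cost in root $B$ is at most
$$m\big((1+\varepsilon)^4\kappa_B\langle\mathcal P_B\rangle+o(1)\big).\tag{11}$$

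*Holding.* Put $A_j=\sum_I|I|\,W_j(\rho_I)$, summed over the cells of level $j$ in $B$. We have $N_0=o(n_D)$, with $W_D\ge H$ in Case 1 and $W_D\ge b_B\rho$ in Case 2. So the holding cost in $B$ is at most $m(\langle A_D\rangle+o(1))$. Also $A_D\ge-o(1)$, by Lemma 6.1(1).

The increments $\rho_{I_i}-\rho_I$ have mean zero over $i$ and mean square $\sigma_I^2\sum_ks_k^2z_{I,k}^2$. Before $T^*$ they are at most $C\sqrt\delta X\sigma_I$ in absolute value. Apply (10), use $z^2\le U'(z)^2$, and sum over all cells. This gives
$$A_D\le A_0+\kappa_B\big((1+\varepsilon)\mathcal P_B-(2-\varepsilon)\mathcal Q_B\big).$$
Before $T^*$ we have $\rho_B=\rho_B^*+o(1)$, so $A_0\le(1+\varepsilon)\ell K_B+o(1)$. Lemma 6.1(3) now yields
$$\langle A_D\rangle+(1-10\varepsilon)\kappa_B\langle\mathcal P_B\rangle\le(1+\varepsilon)\ell K_B+o(1).$$

Combining this with (11) and Lemma 6.3, the upper limit of the loss divided by $m$ is at most
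$$\frac{(1+\varepsilon)^5}{1-10\varepsilon}\sum_B\ell K_B+(C_3+C_3')\ell.$$
Let $\ell\to0$ and then $\varepsilon\to0$. ■

## 7. CONCLUSIONS

For the SSAP with heterogeneous arriving resources and smoothly distributed types, we have determined the optimal loss to leading order as the discount rate vanishes. Postponement leaves the order of the loss unchanged and reduces its constant by an explicit factor. In the policies that approach the optimum, the target net stock at rank $v$ is asymptotically $mw\cot\varphi(v)$. Resources are therefore in surplus where their price is below that of the jobs, and jobs are in surplus where it is above.

The results are asymptotic, and the error terms in our proofs decay slowly. They do not give numerical guarantees at a fixed discount rate. It would be useful to find the next term of the expansion, and to determine how the constant changes when each job can wait only for a limited time.

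## APPENDIX A: PROOF OF LEMMA 4.1

Differentiation gives $\omega_{\rho\rho}=(\omega^2/2\kappa)_\tau$. Also
$$\int_{\mathbb R}\frac{\omega^2}{2\kappa}\,d\rho=\frac{9\pi\kappa}{w^3}=a+b,$$
and this mass concentrates at zero as $\tau\to0$. Thus $\omega^2/2\kappa\to H''$ in the sense of distributions. Integrating in $\tau$ proves Property 1 and smoothness. Property 2 follows from $\omega\le6\kappa\tau^{-1/3}/w^2$.

We have $W(t^3\tau,t^2\rho)=t^2W(\tau,\rho)$, so it suffices to prove Property 3 for $\tau=1$. Since $W$ is convex and $W-H$ is bounded, $W_\rho\to b$ as $\rho\to\infty$. Integrating $W_{\rho\rho}$ then gives, for $\theta\in(0,\pi)$,
$$W_\rho(1,w\cot\theta)=b-\frac{a+b}\pi(\theta-\sin\theta\cos\theta).$$
This vanishes at $\theta=\varphi$. Homogeneity gives $2W=3\tau W_\tau+2\rho W_\rho$. The minimum is therefore $\frac32\omega=9\kappa\sin^2\varphi/w^2=K$. ■

## APPENDIX B: PROOF OF LEMMA 5.1

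Consider the piecewise affine functions on the grid that vanish at $0$ and $1$. Relative to the discrete inner product, the form $\int(f')^2$ has eigenvalues $(2M\sin(\pi k/2M))^2$ for $1\le k<M$.

Restrict the form to the subspace orthogonal to affine functions, which has codimension two. Let the $f_k$ be an orthonormal eigenbasis there, in increasing order of eigenvalue. Properties 1 and 2 follow, and interlacing gives $\nu_k\le\min\{\pi(k+2),2M\}$.

Integration over each grid interval gives $\|f_k\|_2^2=1-\nu_k^2/(6M^2)$. Hence
$$\sum_k\frac{\|f_k\|_2^2}{\nu_k}\ge\frac{\log(M/3)}\pi-\frac13\ge\frac{\log M}\pi-1.\qquad■$$

## APPENDIX C: PROOF OF LEMMA 5.2

Work in one root, and drop the subscript $B$.

*Step 1: a martingale.* Identify the two endpoints of the root. For a grid point $y$ of level $j$, let $\chi_{j,y}$ be affine on the cells of level $j$, equal to 1 at $y$, and zero at the other grid points. For $j=0$ this is the constant 1. Put
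$$\rho_{j,y}=\frac1{n_j}\int_B\chi_{j,y}\,dZ,\qquad A_j=\ell_j\sum_yW(\tau_j,\rho_{j,y}).$$
Lemma 4.1 gives
$$A_0\ge\ell K,\qquad A_D\le h_B/m+C_1\eta^{2/3}\ell,\tag{12}$$
where $h_B$ is the part of $h$ due to ranks in the root. Under $\Pi_{\rm IM}$ we have $Z\ge0$, so (12) holds whatever the choice of $a_B$.

We have $\rho_{j,y}=M^{-1}\sum_{y'}\chi_{j,y}(y')\rho_{j+1,y'}$, with weights summing to one. Also $\sum_y\chi_{j,y}=1$.

For a cell $I$ of level $j$, let $\rho_-$ and $\rho_+$ be the level-$j$ values at its endpoints. Let $\rho_1,\dots,\rho_{M-1}$ be the level-$(j+1)$ values in its interior. Abbreviate $\omega(\cdot)=\omega(\tau_{j+1},\cdot)$, and put
$$d(s,t)=\int_t^s(s-y)\frac{\omega(y)^2}{2\kappa}\,dy\ge0.$$
This is the remainder after the linear term when $W(\tau_{j+1},s)$ is expanded about $t$. Define
$$\mathcal B_I=\frac1M\sum_{i=1}^{M-1}\Big[\Big(1-\frac iM\Big)d(\rho_i,\rho_-)+\frac iM\,d(\rho_i,\rho_+)\Big].$$
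The linear terms cancel in $A_{j+1}-A_j$. Dropping the nonnegative remainders at the endpoints, we obtain
$$A_D\ge A_0+\sum_I|I|\big(\mathcal B_I-\delta\omega(\rho_-)-C\delta^2\big).\tag{13}$$

*Step 2: the derivatives of $\Phi$.* With $\mathbf f=(f_0,\dots,f_{M-3})$, define
$$\mathcal I_I=\frac1\Lambda\int_0^1\mathbf f(t)^{\mathsf T}\,\nabla^2\Psi_I\,\mathbf f(t)\,dt,\qquad\mathcal G_I=\Big\|\sum_{k\ge0}(\partial_k\Psi_I)f_k'\Big\|_2^2.$$
Each $(f_k^I)'$ has integral zero and is constant on the children of $I$. So the contributions of different cells to $g'$ are orthogonal. By (6), this root contributes
$$\gamma m\sum_I|I|\big(\mathcal I_I-\mathcal G_I/(4\kappa)\big)$$
to $\mathcal H$. In view of (12), (13) and $D\delta\le1$, it remains to prove that, for every cell,
$$\mathcal I_I-\frac{\mathcal G_I}{4\kappa}+\mathcal B_I-\delta\omega(\rho_-)\ge-C_2\varepsilon\delta-o(\delta).\tag{14}$$

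Note that $\zeta_0=\rho_1$, and $\zeta_k=M^{-1}\sum_if_k(i/M)\rho_i$ for $k\ge1$. Write $|\zeta|^2=\sum_{k\ge1}\zeta_k^2$ and $\omega_1=\omega(\rho_1)$. The definition of $\Psi_I$ and $|\psi(z)|\le Cr|z|$ give, for large $m$,
$$|\mathcal I_I|\le C\delta\omega_1,\qquad\mathcal G_I\le Cr^2\omega_1^2,\qquad\mathcal G_I\le(1-\varepsilon)\omega_1^2|\zeta|^2.\tag{15}$$

*Step 3: cells with a large difference.* Join each interior point of $I$ to both endpoints by an edge. Suppose that the values at the ends of some edge differ by more than $\sqrt r$. Let $\bar\omega$ be the largest value of $\omega$ at the $M+1$ vertices.

The graph has diameter two. Hence some edge with difference exceeding $\sqrt r$ has an end whose value is within $2\sqrt r$ of the maximizing value. Since $\log\omega$ is Lipschitz, that edge gives $\mathcal B_I\ge r\bar\omega^2/C$. By (15), the left side of (14) is at least
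$$r\bar\omega^2/(2C)-C'\delta\bar\omega\ge-C''\delta^2/r=-o(\delta).$$

*Step 4: all other cells.* Here $\omega=(1+o(1))\omega_1$ throughout the range of the values. By convexity of the square, and then Bessel's inequality with Lemma 5.1(1),
$$\mathcal B_I\ge(1-o(1))\frac{\omega_1^2}{4\kappa}\cdot\frac1M\sum_i\Big(\rho_i-\Big(1-\frac iM\Big)\rho_--\frac iM\rho_+\Big)^2\ge(1-o(1))\frac{\omega_1^2|\zeta|^2}{4\kappa}.$$
Thus $\mathcal B_I-\mathcal G_I/(4\kappa)\ge\varepsilon\omega_1^2|\zeta|^2/(8\kappa)$.

If $|\zeta|>r$, the left side of (14) is at least
$$\varepsilon r^2\omega_1^2/(8\kappa)-C\delta\omega_1\ge-C'\delta^2/r^2=-o(\delta).$$

If $|\zeta|\le r$, then $\nabla^2\Psi_I$ differs by $O(r)$ from the diagonal matrix with entries $0$ and $(1-\varepsilon)\omega_1/\nu_k$, $k\ge1$. Lemma 5.1(3) and the choice of $M$ give $\mathcal I_I\ge(1-\varepsilon)^2\delta\omega_1-o(\delta)$. Thus (14) holds, with $C_2$ equal to twice the supremum of $\omega$ over $\tau\in[\eta,1]$ and over the roots. ■

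## APPENDIX D: PROOF OF LEMMA 5.3

In this proof, $\lesssim$ hides constants and fixed powers of $L$. The derivatives of $\Psi_I$ up to order three are $\lesssim1$. At any signed measure, therefore:

- adding or removing a unit mass changes $\Phi$ by $\lesssim1/m$;
- moving a unit mass a distance $s$ changes $\Phi$ by $\lesssim s/m$.

An assignment of $u$ to $v$ adds a unit mass at $u$ and subtracts one at $v$. We may ignore assignments and discards that involve no rank in a root. For the others, (1) gives $c(u,v)\ge(u-v)^2/C$, and each discard costs at least $1/C$.

*Step 1: negligible operations.* Put $d_0=m^{-1+\eta/8}$, and call an assignment *short* if $|u-v|\le d_0$.

A discard changes $\Phi$ by $o(1)$ times its cost. So does an assignment that is not short, because $|u-v|/m\le(u-v)^2/(md_0)$.

At most $Ch_t$ short assignments use resources that were already waiting at time $t$. Their total effect on $\Phi$ is $\lesssim h_td_0/m$, which is $o(T\gamma)h_t$.

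It remains to consider the arrivals in $(t,t+T]$ and the short assignments of resources that arrive in that period. Call these assignments *fresh*.

*Step 2: expansion.* Let $N_I$ and $E_I$ be the changes in $\zeta^I$ due to arrivals and to fresh assignments. Put $s_I=m^{-1}\sqrt{T/|I|}$, which is at most $Cm^{-\eta/4}$.

Both arrival streams have unit intensity on the roots. So $N_I$ is centered, with covariance $2s_I^2\int_0^1\mathbf f\mathbf f^{\mathsf T}$. Since $T|I|\ge1$, its $L^3$ norm is at most $Cs_I$.

A fresh assignment changes $\zeta^I$ by at most $Cd_0/(m|I|^2)$, and only if its resource lies within $d_0$ of $I$. The number of such resources is Poisson with mean at most $3T|I|$. Whatever the policy does,
$$\|E_I\|_{L^3}\le CTd_0/(m|I|)\le Cs_Im^{-\eta/8}.$$
Expand each $\Psi_I$ to second order at $Z_t$. The conditional expected change in $\Phi$ is
$$T\mathcal A+E\Big[\sum_{\rm fresh}(g(u)-g(v))\,\Big|\,\mathcal F_t\Big]+{\rm error},$$
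where $g$ and $\mathcal A$ are evaluated at $Z_t$, and
$$|{\rm error}|\lesssim m^{-\eta/8}\sum_I|I|^2s_I^2\lesssim m^{-\eta/8}T/m^2=o(T\gamma m).$$

*Step 3: completing the square.* The function $g$ is affine on cells of level $D$, vanishes outside the roots, and satisfies $|g'|\lesssim1/m$. Suppose that $v\in B$ is farther than $d_0$ from every grid point of level $D$. For a short assignment and large $m$, the choice of $\kappa_B$ gives
$$c(u,v)+g(u)-g(v)\ge\kappa_B(u-v)^2+g'(v)(u-v)\ge-\frac{g'(v)^2}{4\kappa_B}.$$
For $v$ within $d_0$ of a grid point, the negative part of the left side is $\lesssim m^{-2}$. Such $v$ form a set of measure $O(m^{-7\eta/8})$.

These lower bounds are nonpositive and depend only on $v$ and $Z_t$. Each resource is assigned at most once, so we may sum them over all resources arriving in the period. Taking expectations gives
$$-T\sum_B\frac1{4\kappa_B}\int_B(g')^2-o(T\gamma m).$$
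Together with Steps 1 and 2, this proves the lemma. ■

## APPENDIX E: PROOF OF LEMMA 6.1

All estimates refer to times before $T^*$.

*Part 1.* By (9),
$$\alpha_{I,k}X^3\le CL^{1.4}n_j^{-5/6}.$$
These bounds form a geometric sequence with sum $O(L^{-0.1})$, and $\alpha^*X^3=o(1)$. Hence $q=1+o(1)$.

In Case 2, a child of $I$ satisfies $\rho_{I_i}\ge\rho_I-C\sqrt\delta X(\rho_I^++2w_j)$. Since $C\sqrt\delta X\le1$, we get $\rho_{I_i}^-\le\rho_I^-+2C\sqrt\delta Xw_j$. The root has $\rho_B>0$. Summing over levels, every leaf has
$$Y^-\le C\sqrt\delta Xn_D^{5/6}=O(L^{1.3})=o(N_0).$$

*The motion of one coordinate.* Fix $I$ of level $j$ and a mode $k$, and drop these indices. A change of $\pm1$ in a balance in child $I_i$ replaces $z$ by
$$(z\pm\alpha e(i))\frac{\sigma_j(\rho_I)}{\sigma_j(\rho_I\pm1/n_j)}=z\pm\alpha\big(e(i)-\sigma_j'(\rho_I)sz\big)+O(\alpha^2\sqrt\delta).$$
Here we used (9), $1/(n_j\sigma_I)=s\alpha$ and $s|z|=o(1)$.

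Let $q_{<j}=\sum_{i=-1}^{j-1}q_i$, which is constant on $I$. Upward changes in $I_i$ have rate $\ell_{j+1}$. Downward changes have rate $\ell_{j+1}(1+q_{<j}+q_I|_{I_i})$. The drift and the second-moment rate of $z$ are therefore
$$\ell_j\alpha^2\big[-U'(z)+o(1)(1+|q_{<j}|/\alpha)\big]\qquad\text{and}\qquad(2+o(1))\ell_j\alpha^2.\tag{16}$$
The same formulas hold for $z_B^*$, with $\ell$ and $\alpha^*$ in place of $\ell_j$ and $\alpha$, and without the error term in the drift.

At a point of $I$, let $I(i)$ be the cell of level $i$ containing it. Put $S_i=\max_k|U'(z_{I(i),k})|/\sigma_{I(i)}$ and $S_{-1}=|U'(z_B^*)|$. Then
$$|q_{<j}|/\alpha\le C\sigma_I\sum_{i=-1}^{j-1}M^{i-j}S_i.\tag{17}$$
By (9), $\sigma$ grows by a factor of at most $2M^{1/6}\le M/2$ from a cell to its child. Also $\sigma_B\le C$. So the right side of (17) is $O(X^3)$.

*Part 2.* By (16) and (17), the drift of $z$ points toward zero when $X/2\le|z|\le X$, and its size is at least $\ell_j\alpha^2\varepsilon X^3/10$.

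Put $\theta=\varepsilon X^3/20$, so that $\theta\alpha=o(1)$. Taylor's formula shows that $\cosh(\theta z)$ has nonpositive drift in this region. Elsewhere its drift is at most $C\cosh(\theta X/2)$, since the total jump rate is bounded.

By optional stopping, the probability that this coordinate causes $T^*\le t$ is at most $C(1+t)e^{-\theta X/2}$. There are $O(m)$ coordinates, and $\theta X=\varepsilon L^{1.2}/20$. Integrating against $\gamma e^{-\gamma t}dt$ proves Part 2.

*Part 3.* If a nonnegative function of the state is initially zero, Dynkin's formula shows that $\langle\text{its drift}\rangle\ge0$. By (16), the drift of $U(z)$ is at most
$$\ell_j\alpha^2\Big[(1+o(1))(1+3\varepsilon z^2)-U'(z)^2+o(1)|U'(z)|\big(1+|q_{<j}|/\alpha\big)\Big].\tag{18}$$
For the root coordinate, $\ell(\alpha^*)^2$ is constant and $z^2\le U'(z)^2$. This gives $\langle U'(z_B^*)^2\rangle\le C$.

Next use the function
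$$\Theta=\sum_I|I|\,mn_j\sum_ks_k^4U(z_{I,k}),$$
summed over the cells of $B$, with $j$ the level of $I$. Since $mn_js_k^4\,\ell_j\alpha_{I,k}^2=s_k^2/\sigma_I^2$, the brackets in (18) receive the weights $|I|s_k^2/\sigma_I^2$. By (17) and Young's convolution inequality, the terms involving $q_{<j}$ sum to at most
$$o(1)\,\delta\int_B\sum_{j\ge0}S_j\sum_{i<j}M^{i-j}S_i\le o(1)\big(\mathcal P_B+U'(z_B^*)^2\big).$$
Using $|U'|\le1+(U')^2$ for the remaining error, the drift of $\Theta$ is at most
$$(1+o(1))\mathcal Q_B-(1-3\varepsilon-o(1))\mathcal P_B+o(1)U'(z_B^*)^2.$$
Part 3 follows. ■

## APPENDIX F: PROOF OF LEMMA 6.2

Write $J=\sum_{j\ge-1}J_j$, where $J_j(v)=\int_0^vq_j$. For $j\ge0$, the function $J_j$ vanishes at the endpoints of every cell of level $j$. In particular, $J(1)=J_{-1}(1)$. Lemma 6.1(3) gives
$$\big\langle\sup J_{-1}^2+\sup q_{-1}^2\big\rangle\le C/(m^2\delta)=o(\gamma m).\tag{19}$$

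For a cell $I$ of level $j$, put $\hat q_k=\alpha_{I,k}U'(z_{I,k})$. We have
$$\frac1M\sum_{i\le n}e_k(i)=\frac{\sqrt2\sin(\pi kn/M)}{\mu_k}.$$
The discrete sines are orthonormal, and affine interpolation does not increase the norm. Hence
$$\int_IJ_j^2\le\ell_j^3\sum_k\frac{\hat q_k^2}{\mu_k^2},\qquad\ell_{j+1}^2\int_Iq_j^2=\ell_j^3\sum_k\frac{\hat q_k^2}{M^2}.\tag{20}$$

We next control the cross terms between levels. On $I$, the function $J_{<j}=\sum_{i<j}J_i$ is affine with slope $q_{<j}$.

Reverse the order of the leaves in $I$. Since $e_k(M+1-i)=(-1)^ke_k(i)$ and $U'$ is odd, this is a symmetry of the Markov chain of balances. It preserves the initial state, $T^*$ and $J_{<j}$, and it changes the sign of $\int_IJ_j$. So the value of $J_{<j}$ at the midpoint of $I$ contributes nothing to $\langle\int_IJ_jJ_{<j}\rangle$. With norms taken in $L^2(B)$, it follows that
$$2\Big\langle\int_BJ_jJ_{<j}\Big\rangle\le\big\langle\varepsilon\|J_j\|^2+\varepsilon^{-1}\ell_j^2\|q_{<j}\|^2\big\rangle.$$
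Also $\ell_j\|q_{<j}\|\le\sum_{i<j}M^{i+1-j}\ell_{i+1}\|q_i\|$. Young's inequality therefore gives
$$\sum_{j\ge0}\ell_j^2\|q_{<j}\|^2\le4\sum_{i\ge-1}\ell_{i+1}^2\|q_i\|^2.$$
Combining these estimates with (19) and (20),
$$\Big\langle\int_BJ^2\Big\rangle\le\Big\langle\sum_I|I|^3\sum_k\beta_k^2\hat q_k^2\Big\rangle+o(\gamma m)=\frac{\beta^2}{m^2\delta^2}\langle\mathcal P_B\rangle+o(\gamma m).$$
Now apply (8) and (6). ■

## APPENDIX G: PROOF OF LEMMA 6.3

Let $B_1,\dots,B_n$ be the roots in order, and let $B_{n+1}=[1,1+\ell]$. We collect the items in at most $2n$ successive stages.

To collect $N$ resources from $B_i$, set aside its resources until $N$ have arrived. Meanwhile, serve the resources of $B_k$ with the jobs of $B_k$ for $k<i$, and with the jobs of $B_{k-1}$ for $k>i$.

To collect $N$ jobs from $B_i$, set those jobs aside. Meanwhile, serve the resources of $B_k$ with the jobs of $B_k$ for $k<i$, and with the jobs of $B_{k+1}$ for $k\ge i$. This second kind of stage is needed only in Case 1.

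In either kind of stage, a job from a paired stream is assigned at once if a resource of its partner stream is waiting, and is otherwise discarded. Jobs from streams that are neither paired nor set aside are discarded. Unused resources from paired streams are discarded at the end of the stage.

A stage has mean duration $N/\ell$, and its duration is independent of the paired streams. Paired streams have equal rates. Their discards are bounded by the maximum fluctuation of a symmetric random walk, and so have expectation $O(\sqrt m)$.

By (1), the mismatch cost accrues at rate at most $C\ell^2$. So does the cost of discarding unpaired jobs, whose ranks are at least $1-\ell$. Here $C$ is independent of $\ell$. A stage therefore costs at most $C\ell N+o(m)$, apart from holding.

The expected holding cost over all stages is $O(\gamma m^2)=o(m)$. The total number of initial items is at most $(\max_B|\rho_B^*|+o(1))m$, and $\max_B|\rho_B^*|$ is bounded independently of $\ell$. Summing over the stages proves the lemma. ■
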